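# Convergence beyond the worst-case extrapolation threshold for bounded inexact proximal gradient sequences on tame nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal gradient algorithm with extrapolation for minimizing $f+g$, where $g$ is closed and convex, $f$ is smooth with curvature in $[-l,L]$, and $f+g$ is bounded below. For a relative error level $\rho<L/2$ with $l+\rho>0$, the standard descent argument requires the extrapolation coefficients to stay uniformly below $b=\sqrt{(L-2\rho)/(L+l)}$. We prove that they may exceed $b$ by a positive margin whenever $f$ is semi-algebraic, or definable in an o-minimal structure. The margin is independent of $g$ and of the starting point. On the enlarged range the steps are square summable. If the objective has the Kurdyka–Łojasiewicz (KL) property at a cluster point, the sequence has finite length and converges to a stationary point, with the usual rates when a KL exponent is available. Examples show that no positive margin works for all semi-algebraic data and all residual bounds. Without tameness, square summability can fail at $b$ itself.

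**Keywords:** Nonconvex minimization; Proximal gradient algorithm; Relative error criterion; Extrapolation; Quantitative Sard theorem

## 1 Introduction

This paper is concerned with the problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x).\tag{1}$$
Here $g$ is proper, closed and convex, and $\inf F>-\infty$. The smooth part is $f=f_1-f_2$, where $f_1,f_2$ are convex and have Lipschitz gradients with moduli $L>0$ and $l\ge0$.

A common way to accelerate the proximal gradient algorithm, popularized by FISTA [1], is to extrapolate before each step:
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{g/L}\big(y^k-\nabla f(y^k)/L\big).\tag{2}$$
Wen, Chen and Pong [2] proved linear convergence of (2) under an error bound assumption when $\sup_k\beta_k<\sqrt{L/(L+l)}$. Their potential function is still nonincreasing at this threshold, but their convergence results need the strict inequality. The Bregman and difference-of-convex extensions [3, 4] impose analogous strict conditions. For $l=L$, the barrier $1/\sqrt2$ is discussed in [5]. Larger coefficients have been admitted by adding a line search [6] or, for smooth problems, by taking sufficiently small steps [7].

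When the proximal mapping is expensive, it is natural to stop the inner solver by a relative error test, in the spirit of [8]. Jia, Wu and Dong [9] accept $x^{k+1}$ if some $d^{k+1}\in\partial g(x^{k+1})+L(x^{k+1}-y^k)+\nabla f(y^k)$ satisfies
$$|\langle d^{k+1},x^{k+1}-x^k\rangle|+\|d^{k+1}\|^2\le\sigma\|x^{k+1}-x^k\|^2.\tag{3}$$
Their main result [9, Theorem 3.5] states that, for semi-algebraic $f$ and $g$, a bounded sequence has finite length and converges to a stationary point if
$$\sigma<\frac L2,\qquad \sup_k\beta_k<\sqrt{\frac{L-2\sigma}{L+l}}.\tag{4}$$
Inertial methods of heavy-ball type with $\varepsilon$-subgradient errors are analyzed under the KL property in [10].

Let $\rho\ge0$ solve $\rho+\rho^2=\sigma$, and suppose that $l+\rho>0$. For coefficients in $[0,1]$, we replace (4) by
$$\sigma<\frac L2+\frac{L^2}4,\qquad \sup_k\beta_k\le b+\delta,\qquad b:=\sqrt{\frac{L-2\rho}{L+l}},\tag{5}$$
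where $\delta>0$ depends only on $f,L,l,\sigma$. The same $\delta$ serves every convex $g$ and every starting point. We also allow a wider error criterion, and we assume only that $f$ is definable and that $F$ has the KL property at one cluster point.

Passing from $\sigma$ to $\rho$ is elementary. The main contribution is the margin $\delta$, which crosses a true worst-case threshold. Indeed, if $\rho\le Ll/(2(L+l))$, then each constant coefficient in $(b,1]$ produces a cycle satisfying (3) on some semi-algebraic problem. For larger $\rho$, we prove this under the wider criterion. So the threshold $b$ is exact for the semi-algebraic class, yet each fixed $f$ in the class tolerates more. We know of no earlier result of this kind for (2), even with exact steps. The guaranteed margin is in general very small.

The proof keeps two Bregman distances that the usual descent estimate discards. When both are small, the pairs $(x^k,y^k)$ are nearly critical for an auxiliary function built from $f$ alone. Its value rises whenever the step fails to shrink by the factor $b$. A quantitative Sard lemma in the style of Yomdin [11] bounds the number of such rises. This restores a sufficient decrease inequality, after which we use the KL arguments of [12, 13].

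Section 2 collects the tools. Section 3 states the algorithm and proves convergence and rates. Section 4 gives the examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $\xi\in\partial_\varepsilon g(x)$ if $x\in\operatorname{dom}g$ and $g(z)\ge g(x)+\langle\xi,z-x\rangle-\varepsilon$ for all $z$. A point $x$ is stationary if $0\in\partial F(x)=\nabla f(x)+\partial g(x)$. "Definable", or "tame", refers to an o-minimal structure on the real field [14]. Semi-algebraic functions are definable.

**Definition 2.1 (KL property).** The function $F$ has the KL property at $x^*$ if there are $\eta>0$, a neighborhood $\mathcal U$ of $x^*$, and a continuous concave $\phi:[0,\eta)\to\mathbb R_+$, of class $C^1$ on $(0,\eta)$ with $\phi(0)=0$ and $\phi'>0$, such that
$$\phi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$$
whenever $x\in\mathcal U$ and $0<F(x)-F(x^*)<\eta$. It has exponent $\theta\in[0,1)$ if $\phi(s)$ can be taken to be a multiple of $s^{1-\theta}$.

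If $F$ is definable, it has this property at every point of $\operatorname{dom}\partial F$ [15].

Put
$$\Lambda=L+l,\qquad h=\frac1\Lambda\Big(\frac L2\|\cdot\|^2-f\Big),\qquad \tilde h=\frac12\|\cdot\|^2-h.$$
Both $h$ and $\tilde h$ are convex, so both have 1-Lipschitz gradients. Conversely, any convex $h$ with a 1-Lipschitz gradient defines an admissible $f=L\tilde h-lh$. We write $D_u(x,y)=u(x)-u(y)-\langle\nabla u(y),x-y\rangle$.

**Lemma 2.2 ([16, Theorem 2.1.5]).** *If $u$ is convex with a 1-Lipschitz gradient, then*
$$\tfrac12\|\nabla u(x)-\nabla u(y)\|^2\le D_u(x,y)\le\tfrac12\|x-y\|^2.$$

For $b\in(0,1)$ and $c\in\mathbb R^n$, define
$$B(x)=h(x)-\frac b2\|x\|^2-\langle c,x\rangle,\qquad \Psi(x,y)=bB(x)-B(y)-\frac b2\|x-y\|^2.\tag{6}$$

**Definition 2.3 (Sard number).** An integer $K\ge1$ is a Sard number of $f$ if the following holds for all $b,c$ and all $R,\epsilon\ge0$. Every list of $K+1$ points in a closed ball of radius $R$ at which $\|\nabla\Psi\|\le\epsilon$ has two entries whose $\Psi$-values differ by at most $KR\epsilon$.

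We say that $f$ has *$m$ quadratic pieces* if $\mathbb R^n$ is a union of $m$ sets, on each of which $(f,\nabla f)=(q,\nabla q)$ for a polynomial $q$ of degree at most two. Part (i) below is a version of Yomdin's theorem [11]. We include its short proof.

**Lemma 2.4.** *(i) Every definable $f$ has a Sard number. (ii) If $f$ has $m$ quadratic pieces, then $2m^2$ is a Sard number of $f$.*

*Proof.* (i) For $t=(b,c,z_0,R,\epsilon)$, let
$$Z_t=\{z\in\mathbb R^{2n}:\|z-z_0\|\le R,\ \|\nabla\Psi(z)\|\le\epsilon\}.$$
Definable choice [14, Chap. 6] gives a map $\pi_t:\Psi(Z_t)\to Z_t$, definable jointly in $t$ and its argument, with $\Psi(\pi_t(s))=s$. By $C^1$ cell decomposition [14, Chap. 7], there is $K_0$, independent of $t$, such that $\Psi(Z_t)$ is a union of at most $K_0$ points and open intervals, with every coordinate of $\pi_t$ being $C^1$ and monotone on each interval.

On such an interval,
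$$1=\langle\nabla\Psi(\pi_t),\pi_t'\rangle\le\epsilon\sum_{i=1}^{2n}|\pi_{t,i}'|.$$
Each coordinate varies by at most $2R$, so the interval has length at most $4nR\epsilon$. By the pigeonhole principle, $K=\max\{K_0,4n\}$ works.

(ii) Two entries $z,z'$ lie in the same product of two pieces. There $\Psi$ and $\nabla\Psi$ agree with a quadratic and its gradient. Hence
$$|\Psi(z)-\Psi(z')|=\tfrac12|\langle\nabla\Psi(z)+\nabla\Psi(z'),z-z'\rangle|\le2R\epsilon.\qquad\square$$

## 3 Algorithm and convergence analysis

### 3.1 The inexact algorithm

Write $v^k=x^k-x^{k-1}$ and $w_k=\|v^k\|$.

> **Algorithm 1.** Fix $\rho\in[0,L/2)$, $M\ge0$ and $x^{-1}=x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:
>
> **Step 1.** Choose $\beta_k\in[0,1]$ and put $y^k=x^k+\beta_kv^k$.
>
> **Step 2.** Find $x^{k+1}$, $\varepsilon_{k+1}\ge0$ and $\xi^{k+1}\in\partial_{\varepsilon_{k+1}}g(x^{k+1})$ such that $d^{k+1}:=\xi^{k+1}+L(x^{k+1}-y^k)+\nabla f(y^k)$ satisfies
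> $$\langle d^{k+1},v^{k+1}\rangle+\varepsilon_{k+1}\le\rho w_{k+1}^2,\qquad\|d^{k+1}\|^2+L\varepsilon_{k+1}\le M^2w_{k+1}^2.\tag{7}$$

From now on $b=\sqrt{(L-2\rho)/\Lambda}$. We assume $l+\rho>0$, so that $0<b<1$.

**Remark 3.1.** The exact step satisfies (7). Criterion (3) implies (7) with $\varepsilon_{k+1}=0$, $M=\sqrt\sigma$ and $\rho+\rho^2=\sigma$. This is clear if $w_{k+1}=0$. Otherwise, $t=|\langle d^{k+1},v^{k+1}\rangle|/w_{k+1}^2$ satisfies $t+t^2\le\sigma$ by Cauchy–Schwarz, so $t\le\rho$. The case $l=\sigma=0$, $\sup_k\beta_k<1$ of [9] is covered by choosing a small $\rho>0$.

The analysis uses the quantities
$$H_k=F(x^k)+\frac{\Lambda b^2}2w_k^2,\qquad D_k=D_h(x^{k+1},y^k)+D_{\tilde h}(x^k,y^k),\qquad E_k=D_k+|\beta_k-b|w_k^2,$$
$$r^k=\nabla h(x^{k+1})-\nabla h(y^k),\qquad s^k=\beta_kv^k-\nabla h(y^k)+\nabla h(x^k).$$
The potential $H_k$ has the form used in [2, 9]. Since $s^k=\nabla\tilde h(y^k)-\nabla\tilde h(x^k)$ and $|\beta_k-b|\le1$, Lemma 2.2 gives
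$$\|r^k\|,\ \|s^k\|\le\sqrt{2E_k},\qquad|\beta_k-b|w_k\le\sqrt{E_k}.\tag{8}$$
The definitions also give the identities
$$\xi^{k+1}=d^{k+1}-Lx^{k+1}+\Lambda\nabla h(y^k),\tag{9}$$
$$h(x^{k+1})-h(x^k)=\langle\nabla h(y^k),v^{k+1}\rangle-\tfrac12\beta_k^2w_k^2+D_k.\tag{10}$$

### 3.2 Convergence analysis

Let $\{x^k\}$ be generated by Algorithm 1. We start with two one-step estimates.

**Lemma 3.2.** *Let $G=4(M+\Lambda)/L$. For $k\ge1$,*
$$H_{k+1}-H_k\le-\Lambda D_k+\frac\Lambda2(\beta_k^2-b^2)w_k^2,\tag{11}$$
$$w_{k+1}\le G\big(w_k+\sqrt{E_{k-1}}\big).\tag{12}$$

*Proof.* We have $g(x^{k+1})-g(x^k)\le\langle\xi^{k+1},v^{k+1}\rangle+\varepsilon_{k+1}$ and $F=g+\frac L2\|\cdot\|^2-\Lambda h$. Thus (9) and (10) yield
$$F(x^{k+1})-F(x^k)\le\langle d^{k+1},v^{k+1}\rangle+\varepsilon_{k+1}-\frac L2w_{k+1}^2+\frac\Lambda2\beta_k^2w_k^2-\Lambda D_k.$$
Now (7) and $L-2\rho=\Lambda b^2$ give (11).

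Adding the $\varepsilon$-subgradient inequalities at $x^k$ and $x^{k+1}$ gives $\langle\xi^{k+1}-\xi^k,v^{k+1}\rangle\ge-\varepsilon_k-\varepsilon_{k+1}$. Insert (9), and use (7), $\rho<L/2$ and $\|\nabla h(y^k)-\nabla h(y^{k-1})\|\le w_k+\|r^{k-1}\|$. We obtain
$$\frac L2w_{k+1}^2\le\big((M+\Lambda)w_k+\Lambda\|r^{k-1}\|\big)w_{k+1}+\frac{M^2}Lw_k^2.$$
For nonnegative numbers, $w^2\le aw+a'$ implies $w\le a+\sqrt{a'}$. Together with (8), this proves (12). $\square$

The next lemma is the key step. It shows that the steps contract over a window of fixed length, up to the errors $E_j$.

**Lemma 3.3.** *Let $K$ be a Sard number of $f$. Put $\Gamma=(G/b)^K$, let $N$ be the least integer with $\Gamma b^N\le1/4$, and set*
$$A=G+\sqrt{18KN/b},\qquad C_0=9N^3\Gamma^3A^2,\qquad C_1=8C_0^2.$$
*Then, for every $k\ge1$,*
$$w_{k+N}^2\le\frac12w_k^2+C_1\sum_{j=k-1}^{k+N-1}E_j.\tag{13}$$

*Proof.* Let $I=\{k,\dots,k+N-1\}$ and
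$$V=\max_{k\le j\le k+N}w_j,\qquad e=\Big(\sum_{j=k-1}^{k+N-1}E_j\Big)^{1/2},\qquad\tau=4NVe+e^2.$$
Take $c=\nabla h(y^k)-bx^k$ in (6), and write $\Psi_j=\Psi(x^j,y^j)$.

*Step 1: the pairs $(x^j,y^j)$ are nearly critical.* Let $p^j=\nabla h(y^j)-bx^j-c$. Then $p^k=0$ and
$$p^j-p^{j-1}=r^{j-1}-s^j+(\beta_j-b)v^j.$$
By (8), $\|p^j\|\le4(N-1)e$ for $j\in I$. Moreover,
$$\nabla B(y^j)=p^j-b\beta_jv^j,\qquad\nabla B(x^j)=p^j+s^j-\beta_jv^j.$$
Hence $\nabla\Psi(x^j,y^j)=\big(b(p^j+s^j),-p^j\big)$, which has norm at most $8Ne$.

For $j\in I$, the points $(x^j,y^j)$ lie within distance $2NV$ of $(x^k,x^k)$. By Definition 2.3, any $K+1$ indices in $I$ include two, $i<j$, with
$$|\Psi_j-\Psi_i|\le16KN^2Ve\le4KN\tau.\tag{14}$$

*Step 2: the values of $\Psi$.* Put
$$T_j=-(1-b)B(x^j)+\frac{b^2}2w_j^2,\qquad\Delta_j=\frac b2\big(w_{j+1}^2-b^2w_j^2\big).$$
Expanding $B$ at $y^j$ gives
$$B(x^j)-B(y^j)=-\beta_j\langle p^j,v^j\rangle+\frac{1+b}2\beta_j^2w_j^2-D_{\tilde h}(x^j,y^j),$$
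and (10) gives
$$B(x^{j+1})-B(x^j)=\langle p^j,v^{j+1}\rangle-\frac b2w_{j+1}^2-\frac12\beta_j^2w_j^2+D_j.$$
Therefore
$$\Psi_j-T_j=-\beta_j\langle p^j,v^j\rangle+\tfrac12(\beta_j^2-b^2)w_j^2-D_{\tilde h}(x^j,y^j),$$
$$T_{j+1}-T_j-\Delta_j=-(1-b)\big[\langle p^j,v^{j+1}\rangle+\tfrac12(b^2-\beta_j^2)w_j^2+D_j\big].$$
For $j\in I$, both right-hand sides have absolute value at most $\|p^j\|V+E_j$. Thus
$$|\Psi_j-T_j|\le\tau,\qquad|T_{j+1}-T_j-\Delta_j|\le\tau\qquad(j\in I).\tag{15}$$

*Step 3: few steps fail to contract.* The map $\nabla h$ is 1-Lipschitz, and
$$\nabla h(x^{j+1})-\nabla h(x^j)=bv^j+r^j-s^j+(\beta_j-b)v^j.$$
So $w_{j+1}\ge bw_j-4e$, and hence $\Delta_j\ge-4Ve\ge-\tau$. By (15), $T_{j+1}-T_j\ge-2\tau$ for all $j\in I$.

Call $i\in I$ *exceptional* if $\Delta_i>9KN\tau$. If $i$ is exceptional and $i<j\in I$, then (15) gives
$$\Psi_j-\Psi_i>9KN\tau-\tau-2(N-1)\tau-2\tau\ge4KN\tau.$$
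In view of (14), there are at most $K$ exceptional indices.

*Step 4: contraction.* At a nonexceptional index, $w_{j+1}\le bw_j+\sqrt{18KN\tau/b}$. At an exceptional index, (12) gives $w_{j+1}\le Gw_j+G\sqrt\tau$. Thus
$$w_{j+1}\le\lambda_jw_j+A\sqrt\tau\qquad(j\in I),$$
where at most $K$ of the $\lambda_j$ equal $G$ and the others equal $b$. A product of $i$ consecutive factors is at most $\Gamma b^i$. Using $\sqrt\tau\le2\sqrt{NVe}+e$ and Young's inequality, we get, for $0\le i\le N$,
$$w_{k+i}\le\Gamma b^iw_k+N\Gamma A\sqrt\tau\le\Gamma b^iw_k+\frac V{8\Gamma}+C_0e.$$
Maximizing over $i$ gives $V\le2\Gamma w_k+2C_0e$. Taking $i=N$ then gives $w_{k+N}\le\frac12w_k+2C_0e$. Squaring proves (13). $\square$

We can now define the margin:
$$\delta=\frac b{16C_1N(N+1)}.\tag{16}$$
It depends only on $K,L,l,\rho,M$. Since $N=O(K)$ for fixed $b$ and $G$, we have $\delta\ge c_0^K$ for some $c_0=c_0(b,G)>0$.

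In the next two lemmas, $K$ is a Sard number of $f$, and $\beta_k\le b+\delta$ for all $k\ge k_0$, where $k_0\ge N$. Put $R_k=(\sum_{i=0}^Nw_{k-i}^2)^{1/2}$. The letter $C$ denotes positive constants independent of $k$.

**Lemma 3.4.** *There are $\gamma>0$ and a sequence $\{\Phi_k\}$ such that, for $k\ge k_0$,*
$$\Phi_{k+1}\le\Phi_k-\gamma R_k^2,\qquad0\le\Phi_k-F(x^k)\le CR_k^2.\tag{17}$$

*Proof.* Considering $\beta_k\le b$ and $\beta_k>b$ separately, we find $\frac12(\beta_k^2-b^2)\le-\frac b2|\beta_k-b|+2\delta$. Hence (11) yields
$$H_{k+1}-H_k\le-\frac{\Lambda b}2E_k+2\Lambda\delta w_k^2.\tag{18}$$
Define
$$U_k=\sum_{i=0}^{N-1}\Big(1-\frac i{2N}\Big)w_{k-i}^2+C_1\sum_{i=1}^N(N+1-i)E_{k-i}.$$
Shifting indices, and then applying (13) with starting index $k+1-N$, we obtain
$$\begin{aligned}U_{k+1}-U_k&=w_{k+1}^2-\frac12w_{k+1-N}^2-\frac1{2N}\sum_{i=0}^{N-1}w_{k-i}^2+C_1\Big(NE_k-\sum_{i=1}^NE_{k-i}\Big)\\&\le C_1(N+1)E_k-\frac1{2N}\sum_{i=0}^{N-1}w_{k-i}^2.\end{aligned}$$
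Let $\alpha=\Lambda b/(2C_1(N+1))$ and $\gamma=\alpha/(8N)=\Lambda\delta$. Set
$$\Phi_k=H_k+\alpha U_k+\gamma w_{k-N}^2.$$
By (18) the terms in $E_k$ cancel, and
$$\Phi_{k+1}-\Phi_k\le-4\gamma\sum_{i=0}^{N-1}w_{k-i}^2+2\gamma w_k^2+\gamma\big(w_{k+1-N}^2-w_{k-N}^2\big)\le-\gamma R_k^2.$$
Lemma 2.2 gives $E_j\le3(w_j^2+w_{j+1}^2)$, which proves the second assertion. $\square$

**Lemma 3.5.** *The following statements hold.*

*(i) For $k\ge k_0$ there are points $z^k$ with*
$$\|z^k-x^k\|\le CR_k,\qquad\operatorname{dist}(0,\partial F(z^k))\le CR_k,\qquad|F(z^k)-F(x^k)|\le CR_k^2.$$

*(ii) We have $\sum_kR_k^2<\infty$, and $\Phi_k$ and $F(x^k)$ have a common finite limit $F^*$.*

*(iii) Every cluster point $x^*$ is stationary and satisfies $F(x^*)=F^*$.*

*Proof.* (i) We use the Brøndsted–Rockafellar device [17]. Let $z^k=\operatorname{prox}_{g/L}(x^k+\xi^k/L)$, so that $\zeta^k=\xi^k+L(x^k-z^k)\in\partial g(z^k)$. Then
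$$\langle\zeta^k,x^k-z^k\rangle\le g(x^k)-g(z^k)\le\langle\xi^k,x^k-z^k\rangle+\varepsilon_k.$$
Hence $L\|x^k-z^k\|^2\le\varepsilon_k\le M^2w_k^2/L$.

By (9), $\xi^k+\nabla f(x^k)=d^k-\Lambda r^{k-1}$. This vector has norm at most $CR_k$, because $\|r^{k-1}\|\le w_k+w_{k-1}$. It follows that $\|\zeta^k+\nabla f(z^k)\|\le CR_k$. Since $f+\frac l2\|\cdot\|^2$ is convex, every $z$ satisfies
$$F(x^k)\le F(z)+\langle\xi^k+\nabla f(x^k),x^k-z\rangle+\frac l2\|x^k-z\|^2+\varepsilon_k.\tag{19}$$
Taking $z=z^k$ gives $F(x^k)-F(z^k)\le CR_k^2$. The same inequality written at $z^k$, with the subgradient $\zeta^k$, gives the opposite bound.

(ii) This follows from (17) and $\inf F>-\infty$.

(iii) If $x^{k_j}\to x^*$, then $z^{k_j}\to x^*$ and $\zeta^{k_j}\to-\nabla f(x^*)$. The graph of $\partial g$ is closed, so $x^*$ is stationary. Lower semicontinuity gives $F(x^*)\le F^*$, and (19) with $z=x^*$ gives the reverse inequality. $\square$

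The main theorem follows.

**Theorem 3.6.** *Let $0\le\rho<L/2$ and $l+\rho>0$. Suppose that $f$ has a Sard number $K$, as every definable $f$ does, and let $\delta>0$ be given by (16). Let $g$ be any proper closed convex function with $\inf F>-\infty$. Let $\{x^k\}$ be generated by Algorithm 1, with*
$$\beta_k\le\sqrt{\frac{L-2\rho}{L+l}}+\delta\qquad\text{for all large }k.$$

*(i) We have $\sum_k\|x^{k+1}-x^k\|^2<\infty$, the values $F(x^k)$ converge, and every cluster point is stationary.*

*(ii) If $F$ has the KL property at some cluster point $x^*$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$.*

*In particular, if $f$ and $g$ are semi-algebraic, then either $\|x^k\|\to\infty$, or the sequence has finite length and converges to a stationary point.*

*Proof.* Part (i) is contained in Lemma 3.5. For (ii), let $a_k=\Phi_k-F^*\ge0$ for $k\ge k_0$. If some $a_k$ vanishes, then (17) shows that the sequence is eventually constant. So assume that all $a_k$ are positive.

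Fix $C$ such that
$$a_k\le F(z^k)-F^*+CR_k^2,\qquad\operatorname{dist}(0,\partial F(z^k))\le CR_k.$$
Take $\phi,\eta,\mathcal U$ from Definition 2.1, and choose $r>0$ such that $\mathcal U$ contains the ball of radius $2r$ about $x^*$. Define the concave function
$$\psi(s)=2C\phi(s/2)+2\sqrt{2Cs}.$$
For large $k$ we have $a_k<\eta$, $\|z^k-x^k\|<r$ and $F(z^k)<F^*+\eta$. We claim that if also $\|x^k-x^*\|<r$, then
$$\psi'(a_k)R_k\ge1.\tag{20}$$
If $CR_k^2\ge a_k/2$, the square-root term of $\psi$ gives (20). Otherwise $F(z^k)-F^*>a_k/2$, and
$$C\phi'(a_k/2)R_k\ge\phi'(F(z^k)-F^*)\operatorname{dist}(0,\partial F(z^k))\ge1.$$
This proves the claim. For such $k$, concavity and (17) give
$$\gamma R_k\le\psi(a_k)-\psi(a_{k+1}).\tag{21}$$

Choose a large $k_1$ for which $\|x^{k_1}-x^*\|$, $\psi(a_{k_1})/\gamma$ and $\sup_{k\ge k_1}w_k$ are all less than $r/3$. If $x^{k_1},\dots,x^k$ are at distance less than $r$ from $x^*$, then (21) gives
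$$\|x^{k+1}-x^*\|\le\|x^{k_1}-x^*\|+\sum_{j=k_1+1}^kR_j+w_{k+1}<r.$$
By induction, (20) and (21) hold for all $k\ge k_1$. Therefore
$$\sum_{j\ge k}w_j\le\psi(a_k)/\gamma\qquad(k\ge k_1),\tag{22}$$
which proves (ii). The last assertion holds because a sequence without cluster points tends to infinity in norm. $\square$

The rates keep their usual order on the enlarged range.

**Theorem 3.7 (Convergence rate).** *In Theorem 3.6(ii), suppose that $F$ has KL exponent $\theta$ at $x^*$.*

*(i) If $\theta\le1/2$, then $\|x^k-x^*\|=O(q^k)$ for some $q\in(0,1)$.*

*(ii) If $\theta>1/2$, then $\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* We may assume $a_k>0$. Let $\bar\theta=\max\{\theta,1/2\}$. Near zero, $\psi(s)\le Cs^{1-\bar\theta}$ and $\psi'(s)\le Cs^{-\bar\theta}$. By (17), (20) and (22), for large $k$,
$$a_k-a_{k+1}\ge C^{-1}a_k^{2\bar\theta},\qquad\|x^k-x^*\|\le Ca_k^{1-\bar\theta}.$$
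If $\bar\theta=1/2$, then $a_k$ decreases geometrically. If $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ gives $a_{k+1}^{1-2\theta}-a_k^{1-2\theta}\ge(2\theta-1)/C$. Hence $a_k=O(k^{-1/(2\theta-1)})$. $\square$

**Remark 3.8.** For quadratic $f$, as in the experiment of [9], a direct argument gives a larger margin. Let $S=\nabla^2h$, so $0\preceq S\preceq I$. Suppose $\beta_k\le\bar\beta$, where $\frac12\le\bar\beta<\frac{1+b^2}2$. Then
$$\tfrac12\beta_k^2w_k^2-D_k=\beta_k\langle v^k,Sv^{k+1}\rangle-\tfrac12\|v^{k+1}\|_S^2\le\tfrac{\bar\beta}2\|v^k\|_S^2+\tfrac{\bar\beta-1}2\|v^{k+1}\|_S^2.$$
By (11), (17) holds with $N=1$, $\gamma=\Lambda(1+b^2-2\bar\beta)/4$ and
$$\Phi_k=F(x^k)+\tfrac{\Lambda\bar\beta}2\|v^k\|_S^2+2\gamma w_k^2+\gamma w_{k-1}^2.$$
The later proofs use the bound $\beta_k\le b+\delta$ only through (17). So both theorems hold with any margin smaller than $(1-b)^2/2$.

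## 4 Examples

We first show that the margin cannot be uniform. Roots-of-unity cycles built from the distance to a polygon come from the heavy-ball analysis of Goujaud, Taylor and Dieuleveut [18]. An extra coordinate is used in [19] to start such trajectories from rest. We adapt both devices to the composite setting.

**Proposition 4.1.** *Let $0\le\rho<L/2$, $l+\rho>0$ and $\beta\in(b,1]$. There are admissible semi-algebraic $f,g$ on $\mathbb R^3$, with $\operatorname{dom}g$ compact, and a constant $M$ for which Algorithm 1 with $\beta_k\equiv\beta$ can enter a nonconstant cycle. If $\rho\le Ll/(2\Lambda)$, one can take $M=\rho$, and the sequence satisfies (3) with $\sigma=\rho+\rho^2$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For an integer $J\ge3$, put $\vartheta=\pi/J$, $\omega=e^{i\vartheta}$, $\mu=\max\{0,L-\Lambda b\}$ and
$$Y=1+\beta(1-\omega^{-2}),\qquad q=\frac{\beta Y}{\beta+(1-\beta)\omega^{-1}},$$
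$$\chi=\Lambda q\omega^{-2}-L+\rho(1-\omega^{-2})+\mu\omega^{-1}.$$
Let $a=\Lambda\beta-L+\mu$ and $\kappa=\Lambda(\beta^2-b^2)$. Replacing $\vartheta$ by $-\vartheta$ conjugates $\chi$. Taylor expansion therefore gives, uniformly in $\beta\in[b,1]$,
$$\operatorname{Re}\chi=a+O(\vartheta^2),\qquad\operatorname{Im}\chi=(\kappa-a)\vartheta+O(\vartheta^3).$$
Since $a\ge\Lambda(\beta-b)$,
$$a-|\kappa-a|=\min\{\kappa,2a-\kappa\}\ge\Lambda b(1-b)(\beta-b).$$
Thus $|\arg\chi|\le\vartheta$ whenever $J\ge C(\beta-b)^{-1/2}$, where $C$ depends only on $L,l,\rho$. Fix such a $J$.

Let $P$ be the convex hull of the points $(q\omega^{2j},0)$ and $(q,1)$. Set
$$\tilde h=\tfrac12\operatorname{dist}^2(\cdot,P),\qquad h=\tfrac12\|\cdot\|^2-\tilde h,\qquad f=L\tilde h-lh.$$
Then $\nabla h$ is the projection onto $P$. For a large $u_0>0$, put $x^{-1}=x^0=(1,u_0)$ and $x^k=(\omega^{2k},0)$ for $k\ge1$.

For $k\ge1$, the point $y^k$ has first component $Y\omega^{2k}$ and nonpositive last component. Also,
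$$\big\langle(Y-q)\omega^{2k},q\omega^{2j}-q\omega^{2k}\big\rangle=\frac{1-\beta}\beta|q|^2\big[\cos\big((2j-2k+1)\vartheta\big)-\cos\vartheta\big]\le0.$$
Testing the projection inequality on the vertices of $P$ gives $\nabla h(y^k)=(q\omega^{2k},0)$. For large $u_0$, the same test gives $\nabla h(y^0)=(q,1)$.

On a closed ball containing all $x^k$, define
$$g(z,u)=\max_j\langle\chi\omega^{2j},z\rangle+|\Lambda-\rho u_0|\,|u|,$$
and put $g=+\infty$ outside it. Because $|\arg\chi|\le\vartheta$, the vectors $\xi^1=(\chi\omega^2,\Lambda-\rho u_0)$ and $\xi^k=(\chi\omega^{2k},0)$, $k\ge2$, satisfy $\xi^k\in\partial g(x^k)$. By (9),
$$d^{k+1}=\rho v^{k+1}+\mu(\omega^{2k+1},0)\qquad(k\ge0).$$
The last vector is orthogonal to $v^{k+1}$, and $w_{k+1}\ge2\sin\vartheta$. So (7) holds with $\varepsilon_{k+1}=0$ and $M=\rho+\mu/(2\sin\vartheta)$.

Finally, $\rho\le Ll/(2\Lambda)$ is equivalent to $\mu=0$. In that case $d^{k+1}=\rho v^{k+1}$, and (3) holds with equality. $\square$

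Theorem 3.6 and Proposition 4.1 give the exact range of validity of [9, Theorem 3.5] for the following tolerances.

**Corollary 4.2.** *Let $l>0$, $\bar\beta\in[0,1]$ and $\sigma=\rho+\rho^2$ with $0\le\rho\le Ll/(2\Lambda)$. Bounded sequences generated with (3) and $\beta_k\in[0,\bar\beta]$ converge for all admissible semi-algebraic $f,g$, in all dimensions, if and only if $\bar\beta\le b$.*

**Remark 4.3.** The function $f$ in Proposition 4.1 has $4J+3$ quadratic pieces, one for each nonempty face of $P$. Suppose $\rho\le Ll/(2\Lambda)$ and $M\ge\rho$. By Lemma 2.4(ii), the best margin valid for all $f$ with $m$ quadratic pieces, in all dimensions, is then at least $c_0^{2m^2}$ and at most $O(m^{-2})$.

**Example 4.4 (The hypothesis on $f$ is needed).** Let $\rho=0$, $l>0$ and $n=1$, so that $\Lambda b>L$. Define $h\in C^1$ by $h(0)=h'(0)=0$, with $h''=1$ on the intervals $(k,k+b)$, $k\ge1$, and $h''=0$ almost everywhere else. Let $f=L\tilde h-lh$. Let $g$ be $+\infty$ on $(-\infty,0)$ and continuous on $[0,\infty)$, with slope $\Lambda bk-L(k+1)$ on $[k,k+1]$. These slopes increase, so $g$ is convex.

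For $k\ge1$ and $0<t<1$,
$$F'(k+t)=\Lambda b-L+Lt-\Lambda\min\{t,b\},$$
which has integral zero over $(0,1)$. Hence $F$ is periodic on $[1,\infty)$ and attains its minimum. It is locally semi-algebraic, so it has the KL property.

With $\beta_k\equiv b$ and $x^k=k$, we have $h'(y^k)=bk$. By (9), this is the exact sequence started from $x^{-1}=x^0=0$. Every step has length one. Thus Theorem 3.6(i) fails for general $f$, already at the threshold.

**Example 4.5 (The bound on the tolerance is needed).** Let $f(x)=\frac L2x^2$, $g=0$ and $x^k=(-1)^k$ for $k\ge0$. For any coefficients, $d^{k+1}=Lx^{k+1}=\frac L2v^{k+1}$. So this nonconvergent sequence satisfies (3) with $\sigma=L/2+L^2/4$, and the first inequality in (5) cannot be relaxed.

## 5 Conclusions

For a definable smooth part and $0<b<1$, the inexact proximal gradient algorithm retains its KL convergence theory on a range of extrapolation coefficients that extends strictly beyond $b$. The margin is uniform over the convex part and the starting point. For piecewise quadratic $f$, it depends on the number of pieces and not on the dimension.

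Two questions are not settled here. One is the true order of the margin between the bounds of Remark 4.3. The other is the exact worst-case threshold of the narrower criterion (3) when $\rho>Ll/(2(L+l))$. In that range we have proved sharpness only for the family of criteria (7) with $M$ arbitrary.
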